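# On difference approximations for optimal stopping with unbounded controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the standard monotone difference scheme for finite horizon optimal stopping of a degenerate controlled diffusion. The drift, the diffusion coefficient and their Lipschitz constants may be unbounded in the control, provided that the drift, the diffusion matrix and the corresponding Lipschitz bounds are at most proportional to the running cost of the control. For each control the data are bounded and Lipschitz in the state, and the generator acts along finitely many fixed directions. The space discretization then converges with a positive order. If the diffusion matrix is of smaller order than the cost, the pay-off is Lipschitz and the order is $1/2$, which is best possible. This case includes singular control along state dependent directions; for time independent data we also treat the fully implicit scheme in it. Without the cost condition the scheme can have a wrong limit, and without the condition on the diffusion its order can be arbitrarily small.

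## 1. Introduction

Gyöngy and Šiška [8] proved that stopping can be absorbed into the control of a diffusion even when its coefficients are unbounded in the control parameter. Their aim was to make error estimates for Bellman equations available for optimal stopping. In [9] they obtained the bound $N(\tau^{1/4}+h^{1/2})$ for time step $\tau$ and mesh size $h$, but only for bounded drift and diffusion coefficients. We study the unbounded case. It includes singular control, where the state can be moved arbitrarily fast at a proportional cost.

Error estimates for degenerate Bellman equations with variable coefficients originate in the work of Krylov [13, 14]; see also [1]. Obstacle problems are treated in [11] and impulse control in [5]. These results concern diffusions with uniformly bounded coefficients. Krylov [15] gave a priori estimates that apply to normalized difference equations under structural conditions. For singular control and for unbounded volatility, convergence of approximations without a rate is proved in [16, 6, 4]. Singular control with state dependent directions and a prescribed amount of fuel is studied in [17]. We know of no earlier error estimate for a degenerate problem with a state dependent unbounded drift and a cost of linear growth.

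Our main result is Theorem 2.3. Each control $\alpha$ has a running cost of order $\rho^\alpha$, and the coefficients of the generator and their Lipschitz bounds are $O(\rho^\alpha)$. Then the space discretization has a positive order. If the diffusion matrix is $o(\rho^\alpha)$, the order is $1/2$, as for bounded coefficients, and the pay-off is Lipschitz. No ellipticity, convexity or large discount is needed. For singular control with general state dependent directions, the Lipschitz estimate itself appears to be new. Section 3 treats the implicit scheme for time independent data and applies it to singular control. Section 4 shows that neither growth condition can be omitted. We do not consider state constraints or data unbounded in the state.

The difficulty is that perturbations of the state are amplified by $\exp(N\int\rho\,dt)$, whereas the cost directly controls only small exponential moments of $\int\rho\,dt$. The main new step, Lemma 2.8, shows that an optimal control has all exponential moments when the diffusion matrix is $o(\rho)$. To prove it we replay each realization of the optimal control as a deterministic control. Shaking the coefficients, the additional coordinate, and the sum of squared negative differences in Lemma 2.6 are taken from [13, 14]. The iteration in Lemma 2.7 is in the spirit of [10].

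## 2. Main result

Fix $T\in(0,\infty)$, $K\ge1$ and integers $d,d_1\ge1$. The index $k$ runs through $\pm1,\dots,\pm d_1$, and $\ell_k=-\ell_{-k}$ are vectors in $\mathbb R^d$ with $|\ell_k|\le K$. Let $A$ be a separable metric space and $\rho:A\to[1,\infty)$ a Borel function. We are given Borel functions
$$a_k^\alpha=a_{-k}^\alpha\ge0,\qquad b_k^\alpha\ge0,\qquad c^\alpha\ge0,\qquad f^\alpha$$
of $(\alpha,t,x)\in A\times[0,T]\times\mathbb R^d$, and a function $g(t,x)$. We write $[\varphi]$ for the Lipschitz constant of $\varphi$ in $x$, uniformly in $t$.

**Assumption 2.1.** *(a) For all $\alpha$ and $k$,*
$$a_k^\alpha+b_k^\alpha+|f^\alpha|\le K\rho^\alpha,\qquad [\sqrt{a_k^\alpha}]^2+[b_k^\alpha]+[c^\alpha]+[f^\alpha]\le K\rho^\alpha,\qquad c^\alpha+|g|+[g]\le K.$$

*(b) We have $f^\alpha\le K-\rho^\alpha/K$ for all $\alpha$, and $\rho^{\alpha_0}\le K$ for some $\alpha_0\in A$.*

*(c) For each $\alpha$, the functions $\sqrt{a_k^\alpha}$, $b_k^\alpha$, $c^\alpha$, $f^\alpha$ and $g$ are $1/2$-Hölder in $t$, uniformly in $x$.*

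The Hölder constants in (c) are arbitrary and do not enter our estimates.

**Assumption 2.2.** *For each $\varepsilon>0$ there is a constant $K_\varepsilon$ such that $a_k^\alpha\le\varepsilon\rho^\alpha+K_\varepsilon$ for all $\alpha$ and $k$.*

Let $(W^k)$ be a Wiener martingale. A strategy is a progressively measurable $A$-valued process $(\alpha_s)$ for which $\rho^{\alpha_s}$ is bounded. The controlled process is
$$dx_s=\sum_k\ell_k\Big(\sqrt{2a_k^{\alpha_s}(s,x_s)}\,dW^k_s+b_k^{\alpha_s}(s,x_s)\,ds\Big),\qquad x_t=x.$$
With $\varphi_s=\int_t^sc^{\alpha_q}(q,x_q)\,dq$, the pay-off is
$$w(t,x)=\sup_{\alpha,\theta}\mathbb E\Big[\int_t^\theta f^{\alpha_s}(s,x_s)e^{-\varphi_s}\,ds+g(\theta,x_\theta)e^{-\varphi_\theta}\Big],$$
where $\theta$ runs through the stopping times with values in $[t,T]$. Let $v$ be the pay-off without stopping, that is, with $\theta=T$. These problems fall under Section 3 of [8], with $A_m=\{\rho\le m\}$.

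For $h\in(0,1]$ put
$$\delta_ku(x)=\frac{u(x+h\ell_k)-u(x)}h,\qquad \Delta_k=\frac{\delta_k+\delta_{-k}}h,\qquad L_h^\alpha=\sum_k(a_k^\alpha\Delta_k+b_k^\alpha\delta_k)-c^\alpha .$$
For a finite set $B\subset A$ containing $\alpha_0$ and for $n\ge0$, let $u_h^{B,n}$ be the bounded solution of
$$\partial_tu+\max_{\alpha\in B}(L_h^\alpha u+f^\alpha)+n(g-u)^+=0,\qquad u(T,\cdot)=g(T,\cdot).\tag{2.1}$$
Since $n(g-u)^+=\max_{0\le r\le n}r(g-u)$, this is the pay-off of a controlled Markov chain with randomized stopping at intensities $r\le n$. The space discretizations of $w$ and $v$ are
$$w_h=\sup_{B,n}u_h^{B,n},\qquad v_h=\sup_Bu_h^{B,0}.$$

**Theorem 2.3.** *Let Assumption 2.1 hold. There are $\mu\in(0,1]$ and $N$, depending only on $K,T,d,d_1$, such that for all $t,x,y$ and $h\in(0,1]$,*
$$|w(t,x)-w_h(t,x)|\le Nh^{\mu/2},\qquad |w(t,x)-w(t,y)|\le N|x-y|^\mu.\tag{2.2}$$
*If Assumption 2.2 also holds, then (2.2) is true with $\mu=1$ and with $N$ depending also on the constants $K_\varepsilon$. The same statements hold for $v$ and $v_h$.*

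We derive this from an a priori estimate. Call a problem *regular* if it satisfies Assumption 2.1, $A$ is compact, and $\rho$ and the data are uniformly continuous in $(\alpha,t,x)$. Then (2.1) with $B=A$ is an ordinary differential equation with Lipschitz right-hand side in the space of bounded uniformly continuous functions. Denote its solution by $u^n$, and put $u^\infty=\sup_nu^n$.

**Theorem 2.4.** *(i) There are $\mu\in(0,1]$ and $N$, depending only on $K,T,d,d_1$, such that for every regular problem, all $h\in(0,1]$ and all $n\in[0,\infty]$,*
$$|u^n(t,x)-u^n(t,y)|\le N|x-y|^\mu.\tag{2.3}$$
*(ii) Under Assumption 2.2 there are $h_*>0$ and $N$, depending also on the $K_\varepsilon$, such that (2.3) holds with $\mu=1$ for $h\le h_*$ and $n\in\{0,\infty\}$.*

The constants do not depend on $\max\rho$. We postpone the proof to the end of the section.

We shall often use the following maximum principle. Let $e$ be continuously differentiable in $t$, with $e$ and $\partial_te$ bounded and $e(T,\cdot)\le0$. If
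$$\partial_te+\sum_k(a_k\Delta_k+b_k\delta_k)e-qe\ge0$$
for some bounded nonnegative functions $a_k,b_k,q$, then $e\le0$. Indeed, $-\partial_te+Ce\le C\sup_xe^+$ for a large constant $C$, and Gronwall's lemma applies. Choosing a maximizing control at each point gives the comparison principle for (2.1) and for the similar equations below.

Put $M=K+K^2T$, $\psi(t)=K+1+K(T-t)$ and $\psi_0(t)=-K-K^2(T-t)$. By Assumption 2.1,
$$\partial_t\psi+L_h^\alpha\psi+f^\alpha\le-\rho^\alpha/K,\qquad \psi\ge g+1.\tag{2.4}$$

**Lemma 2.5.** *For a regular problem the following hold.*

*(i) $\psi_0\le u^n\le\psi-1$. In particular $|u^n|\le M$.*

*(ii) $u^n\uparrow u^\infty$ uniformly in $t,x,h$, and $u^\infty\ge g$.*

*(iii) Let $\kappa\ge0$, and let $\tilde u$ be continuously differentiable in $t$, with $\tilde u$ and $\partial_t\tilde u$ bounded. Suppose that $\tilde u(T,\cdot)\ge g(T,\cdot)-\kappa$ and*
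$$\partial_t\tilde u+L_h^\alpha\tilde u+f^\alpha+n(g-\kappa-\tilde u)^+\le\kappa\rho^\alpha\quad\text{for all }\alpha.$$
*Then $u^n\le\tilde u+\kappa+K\kappa\sup|\psi-\tilde u|$.*

**Proof.** The function $\psi-1$ is a supersolution of (2.1), and the control $\alpha_0$ shows that $\psi_0$ is a subsolution. This gives (i).

Given $\varepsilon>0$, choose a smooth $\tilde g$ with bounded derivatives and $g-2\varepsilon\le\tilde g\le g-\varepsilon$. Using $\alpha_0$ again, we see that $\tilde g$ is a subsolution once $n$ exceeds a number independent of $h$. Hence $D_n:=\sup(g-u^n)^+\to0$ uniformly in $h$. For $n'\ge n$, comparison gives $u^n\le u^{n'}\le u^n+D_n$. This proves (ii).

If $K\kappa\le1$, then $(1-K\kappa)(\tilde u+\kappa)+K\kappa\psi$ is a supersolution, by convexity and (2.4). This gives (iii). If $K\kappa>1$, then (iii) follows from (i). $\square$

**Proof of Theorem 2.3.** Fix a finite set $B$ and write $u_h=u_h^{B,n}$. We first compare two mesh sizes $h$ and $h'$. Put $\varepsilon=(h\vee h')^{1/2}$. Under Assumption 2.2 it suffices to consider small mesh sizes, since all pay-offs are bounded by $M$.

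Consider an auxiliary problem with state $(x,z)\in\mathbb R^{d+1}$ and controls $(\alpha,y)$, where $\alpha\in B$ and $|y|\le1$. Its functions $a_k,b_k,c,f$ are the original ones evaluated at $(\alpha,t,x+\hat zy)$, where $\hat z=z^+\wedge1$. We keep $g$ and $\rho$, and give the $\ell_k$ a zero last coordinate. This problem is regular with $4K$ in place of $K$, and it inherits Assumption 2.2.

The variable $z$ is only a parameter. At $z=0$ the solution is $u_h$; let $\bar u$ be the solution at $z=\varepsilon$. Take $n=0$ or $n$ sufficiently large. By Theorem 2.4 and Lemma 2.5(ii),
$$|\bar u(t,x')-u_h(t,x)|\le N\varepsilon^\mu\quad\text{if }|x-x'|\le\varepsilon,\tag{2.5}$$
where $\mu=1$ under Assumption 2.2.

Let $\tilde u(t,x)$ be the average of $\bar u(t,x-\varepsilon y)$ over $y$, with respect to a fixed smooth probability density supported in the unit ball. By (2.5),
$$|\tilde u-u_h|\le N\varepsilon^\mu,\qquad |D^2\tilde u|\le N\varepsilon^{\mu-2},\qquad |D^4\tilde u|\le N\varepsilon^{\mu-4}.$$
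Use the control $(\alpha,y)$ in the equation for $\bar u$ at $x-\varepsilon y$, and average over $y$. Jensen's inequality gives
$$\partial_t\tilde u+L_h^\alpha\tilde u+f^\alpha+n(g-K\varepsilon-\tilde u)^+\le0,\qquad \tilde u(T,\cdot)\ge g(T,\cdot)-K\varepsilon.$$
By Taylor's formula,
$$|L_h^\alpha\tilde u-L_{h'}^\alpha\tilde u|\le N\rho^\alpha\big(\varepsilon^4\sup|D^4\tilde u|+\varepsilon^2\sup|D^2\tilde u|\big)\le N\rho^\alpha\varepsilon^\mu.$$
Lemma 2.5(iii), for the mesh $h'$, yields $u_{h'}\le u_h+N\varepsilon^\mu$. Interchanging $h$ and $h'$, and letting $n\to\infty$ in the case $n>0$, we get
$$|u_h^{B,n}-u_{h'}^{B,n}|\le N(h\vee h')^{\mu/2},\qquad n\in\{0,\infty\}.\tag{2.6}$$

Next we identify the limit as $h'\to0$. We use the following result of [14, Section 2]; see also [2]. Suppose that $\sqrt{a_k},b_k,c,f$ and the terminal function are continuous in the control and, uniformly in the control, bounded, Lipschitz in $x$ and $1/2$-Hölder in $t$. Then the solution of the space discretized Bellman equation converges to the pay-off as the mesh size tends to zero.

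For finite $n$, apply this with controls $(\alpha,r)\in B\times[0,n]$, discount $c^\alpha+r$ and reward $f^\alpha+rg$. Thus $u_{h'}^{B,n}$ tends to the pay-off of the diffusion with controls in $B$ and stopping intensities at most $n$. For $n=0$ this is the pay-off $v^B$ without stopping. By [8, Theorem 3.2], it increases to the optimal stopping pay-off $w^B$ as $n\to\infty$. Lemma 2.5(ii) allows us to interchange the two limits. Hence (2.6) and Theorem 2.4 give (2.2) for $w^B$ and $v^B$, with constants independent of $B$.

It remains to check that $w=\sup_Bw^B$ and $v=\sup_Bv^B$. The map $\alpha\mapsto(\sqrt{a_k^\alpha},b_k^\alpha,c^\alpha,f^\alpha)$ is Borel from $A_m$ into the separable space of continuous functions with locally uniform convergence. So there are Borel maps $\pi_i:A_m\to A_m$ with finite ranges such that the data of $\pi_i(\alpha)$ converge locally uniformly to those of $\alpha$, for each $\alpha$. On $A_m$ the data are uniformly bounded and Lipschitz. By the usual stability estimate for stochastic equations, the rewards of the strategies $\pi_i(\alpha_s)$ converge to that of $(\alpha_s)$. Taking suprema over $B$ completes the proof. $\square$

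For the rest of the section we fix a regular problem and a finite $n$. The constants $N$ and $N_1$ depend only on $K,T,d,d_1$.

Fix $\xi\in\mathbb R^d$ with $0<|\xi|\le h$. Put $\xi_0=\xi$, $h_0=|\xi|$, and $\xi_k=h\ell_k$, $h_k=h$. Let $\delta_0u(x)=(u(x+\xi)-u(x))/h_0$. With $j$ running through $0,\pm1,\dots,\pm d_1$, define
$$\Gamma_u=\sum_j\big((\delta_ju)^-\big)^2,\qquad \mathcal G^\alpha=\sum_k\big((a_k^\alpha+\rho^\alpha h^2)\Delta_k+b_k^\alpha\delta_k\big).$$
The extra diffusion $\rho^\alpha h^2$ makes the next inequality valid at every point, and not only at a maximum of $\Gamma_u$.

**Lemma 2.6.** *Let $\lambda\ge0$ and let $\phi$ be bounded. Let $u$ be continuously differentiable in $t$, with $|u|\le M$ and*
$$\partial_tu+\max_\alpha\big(L_h^\alpha u+f^\alpha+\lambda\rho^\alpha(\phi-u)\big)+n(g-u)^+=0.\tag{2.7}$$
*At any point, with $\alpha$ a maximizer there and $r=n\mathbf 1_{\{u\le g\}}$,*
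$$\partial_t\Gamma_u+\mathcal G^\alpha\Gamma_u+N_1\rho^\alpha(\Gamma_u+1)+r(\Gamma_g-\Gamma_u)+\lambda\rho^\alpha(\Gamma_\phi-\Gamma_u)\ge0.\tag{2.8}$$

**Proof.** Fix the point $(t,x)$, freeze $\alpha$ and $r$, and omit the superscript $\alpha$. The function
$$E=\partial_tu+L_hu+f+\lambda\rho(\phi-u)+r(g-u)$$
is nonpositive and vanishes at $(t,x)$. So $-\delta_jE(t,x)\ge0$. Put $q_j=-\delta_ju$, and let a superscript $j$ mean evaluation at $x+\xi_j$. Then
$$\begin{aligned}0\le{}&\partial_tq_j+\sum_k(a_k^j\Delta_kq_j+b_k^j\delta_kq_j)-c^jq_j+r(-\delta_jg-q_j)+\lambda\rho(-\delta_j\phi-q_j)\\&-\sum_k\big((\delta_ja_k)\Delta_ku+(\delta_jb_k)\delta_ku\big)+(\delta_jc)u-\delta_jf.\end{aligned}$$

Multiply by $2p_j$, where $p_j=q_j^+$, and sum over $j$. If $p_j(x)>0$, then $q_j\le p_j$ with equality at $x$. Therefore $\Delta_kq_j$ and $\delta_kq_j$ may be replaced by $\Delta_kp_j$ and $\delta_kp_j$. Write $\Gamma=\Gamma_u$ and
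$$Q_k=\Big(\sum_j\big((\delta_kp_j)^2+(\delta_{-k}p_j)^2\big)\Big)^{1/2}.$$
We have
$$2\sum_jp_j\Delta_kp_j=\Delta_k\Gamma-Q_k^2,\qquad 2\sum_jp_j\delta_kp_j\le\delta_k\Gamma.\tag{2.9}$$
Also $2\sum_jp_j(-\delta_jg-p_j)\le\Gamma_g-\Gamma$, and similarly for $\phi$. Since $a_k^j=a_k+h_j\delta_ja_k$ and $b_k^j=b_k+h_j\delta_jb_k$, we obtain
$$0\le\partial_t\Gamma+\sum_k(a_k\Delta_k\Gamma+b_k\delta_k\Gamma-a_kQ_k^2)+r(\Gamma_g-\Gamma)+\lambda\rho(\Gamma_\phi-\Gamma)+I,$$
where
$$I=2\sum_jp_j\Big(\sum_k\big[(\delta_ja_k)(h_j\Delta_kp_j-\Delta_ku)+(\delta_jb_k)(h_j\delta_kp_j-\delta_ku)\big]+(\delta_jc)u-\delta_jf\Big).$$

As $p_{-k}(x+h\ell_k)=(\delta_ku(x))^+$, we have
$$\delta_ku=p_{-k}-p_k+h\delta_kp_{-k},\qquad \Delta_ku=\delta_kp_{-k}+\delta_{-k}p_k.$$
Hence $|\delta_ku|\le\sqrt\Gamma+hQ_k$ and $|\Delta_ku|\le2Q_k$. Moreover $h_j|\Delta_kp_j|\le2Q_k$, and Assumption 2.1(a) gives $|\delta_ja_k|\le N(\sqrt{\rho a_k}+h\rho)$. Thus
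$$I\le N\sqrt\Gamma\sum_k(\sqrt{\rho a_k}+h\rho)Q_k+N\rho(\Gamma+\sqrt\Gamma)\le\sum_k(a_k+\rho h^2)Q_k^2+N\rho(\Gamma+1).$$
Finally, $p_j\ge0$ implies $h^2\Delta_kp_j\ge-2p_j$. So (2.9) gives $h^2Q_k^2\le h^2\Delta_k\Gamma+4\Gamma$, and (2.8) follows. $\square$

From now on $u=u^n$, and $\alpha(t,x)$ is a Borel choice of maximizer in its equation.

**Lemma 2.7.** *The function $u$ satisfies (2.3), with $\mu$ and $N$ depending only on $K,T,d,d_1$.*

**Proof.** We interrupt the chain at intensity $\lambda\rho$, where $\lambda=2N_1$. Let $u_0=\psi_0$, and let $u_i$ solve (2.7) with $\phi=u_{i-1}$ and terminal value $g(T,\cdot)$. Comparison and induction give $\psi_0\le u_i\le u$. By (2.8) and the maximum principle,
$$\sup\Gamma_{u_i}\le\max\big(1+2\sup\Gamma_{u_{i-1}},\ \sup\Gamma_g\big).$$
Hence $\Gamma_{u_i}\le N2^i$. Since $\xi$ is arbitrary, $[u_i]\le N2^{i/2}$.

Put $e_i=u-u_i$, $V=\psi-u$, $\rho=\rho^{\alpha(t,x)}$ and $\mathcal L=\partial_t+L_h^{\alpha(t,x)}-n\mathbf 1_{\{u\le g\}}$. The equations for $u$ and $u_i$, together with (2.4), give
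$$\mathcal Le_i+\lambda\rho(e_{i-1}-e_i)\ge0,\qquad \mathcal LV\le-\rho/K,\qquad 1\le V\le2M+1.$$
Choose $\vartheta\in(0,1)$ with $\lambda(1-\vartheta)(2M+1)\le\vartheta/K$. If $e_{i-1}\le CV$, then
$$\mathcal L(\vartheta CV)+\lambda\rho(e_{i-1}-\vartheta CV)\le0,$$
and the maximum principle gives $e_i\le\vartheta CV$. Therefore $0\le e_i\le N\vartheta^i$, and
$$|u(t,x)-u(t,y)|\le N\big(2^{i/2}|x-y|+\vartheta^i\big),\qquad i\ge0.$$
Optimizing over $i$ proves (2.3) for $|x-y|\le1$. For $|x-y|>1$ use $|u|\le M$. $\square$

Let $S=\{u\le g\}$ if $n>0$, and $S=\{T\}\times\mathbb R^d$ if $n=0$. Let $X$ be the Markov chain started at $(t,x)$ with generator $\mathcal G^{\alpha(s,\cdot)}$ at time $s$. Put
$$\zeta=\inf\{s\ge t:(s,X_s)\in S\}\le T,\qquad \Lambda_s=\int_t^s\rho^{\alpha(q,X_q)}\,dq.$$

**Lemma 2.8.** *Let Assumption 2.2 hold and let $\nu>0$. There are $h_*>0$ and $N'$, depending only on $\nu,K,T,d,d_1$ and the $K_\varepsilon$, such that $\mathbb E\exp(\nu\Lambda_\zeta)\le N'$ for all $h\le h_*$ and all $(t,x)$.*

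**Proof.** Put
$$F^\alpha=f^\alpha-c^\alpha u-\rho^\alpha h^2\sum_k\Delta_ku.$$
Then
$$\partial_tu+\mathcal G^\alpha u+F^\alpha\le0\tag{2.10}$$
everywhere for every $\alpha$, with equality outside $S$ for $\alpha=\alpha(t,x)$. By Lemma 2.7, $F^\alpha$ is $\mu$-Hölder in $x$ with constant $N\rho^\alpha$, and $|h^2\Delta_ku|\le Nh^\mu$. So for small $h$,
$$F^\alpha\le K+KM-\rho^\alpha/(2K).\tag{2.11}$$
Set $R=2K(2M+K+KM+1)$. Let $\varepsilon,s_0\in(0,1]$, to be chosen later, and put $\eta=\varepsilon+h+K_\varepsilon s_0$.

Consider any controlled chain $Y$ started at $(t,x)$, with generator $\mathcal G^{\alpha_s}$ at time $s$. Let $\theta$ be a stopping time with
$$t\le\theta\le(t+s_0)\wedge T,\qquad \int_t^\theta\rho^{\alpha_s}\,ds\le R.\tag{2.12}$$
With $\beta^\alpha=\sum_kb_k^\alpha\ell_k$, we have
$$Y_s=x+\int_t^s\beta^{\alpha_q}(q,Y_q)\,dq+m_s,$$
where $m$ is a martingale. Put $m^*=\sup_{s\le\theta}|m_s|$. By Doob's inequality and Assumption 2.2,
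$$\mathbb E(m^*)^2\le N\,\mathbb E\int_t^\theta\sum_k\big(a_k^{\alpha_s}+\rho^{\alpha_s}h^2+hb_k^{\alpha_s}\big)(s,Y_s)\,ds\le N\eta.\tag{2.13}$$

For each sample point, let $y$ solve $\dot y_s=\beta^{\alpha_s}(s,y_s)$ with $y_t=x$. Gronwall's lemma gives $|Y_s-y_s|\le e^{NR}m^*$ for $s\le\theta$. Define
$$Z=u(\theta,Y_\theta)-u(t,x)+\int_t^\theta F^{\alpha_s}(s,Y_s)\,ds,$$
and let $Z^0$ be the same expression with $y$ in place of $Y$. The Hölder bounds and (2.12) give, pathwise,
$$|Z-Z^0|\le N(m^*)^\mu.\tag{2.14}$$

First let $(\alpha_s)$ and $\theta$ be deterministic. Then $Z^0$ is a number, and $\mathbb EZ\le0$ by (2.10) and Dynkin's formula. By (2.13) and (2.14),
$$Z^0\le N\eta^{\mu/2}.\tag{2.15}$$
The quantity $Z^0$ depends only on the path of the control and on the value of $\theta$. We have proved (2.15) for every Borel path and every number $\theta$ satisfying (2.12). It therefore holds at every sample point for random controls and stopping times as well.

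Now take $Y=X$ and $\theta=\zeta\wedge(t+s_0)\wedge\inf\{s:\Lambda_s=R\}$. Equality in (2.10) gives $\mathbb EZ=0$. On the event $\{\Lambda_\theta=R\}$ we have $Z\le-1$, by (2.11) and the choice of $R$. Using (2.13)–(2.15), we conclude that
$$\mathbb P(\Lambda_\theta=R)\le\mathbb EZ^-=\mathbb EZ^+\le N\eta^{\mu/2}.$$

The constants $N$, $\mu$ and $R$ do not depend on $\varepsilon$, $K_\varepsilon$ or $s_0$. Choose $\varepsilon$ and $h_*$, and then $s_0$, so that $N\eta^{\mu/2}\le\frac12e^{-\nu R}$ for $h\le h_*$. The bound is uniform in the starting point. The strong Markov property, at the times when $\Lambda$ reaches $R,2R,\dots$, gives
$$\mathbb P(\Lambda_{\zeta\wedge(t+s_0)}\ge iR)\le2^{-i}e^{-\nu iR},\qquad i\ge0.$$
Hence $\mathbb E\exp(\nu\Lambda_{\zeta\wedge(t+s_0)})\le2e^{\nu R}$. The Markov property at the times $t+s_0,t+2s_0,\dots$ now gives the assertion with $N'=(2e^{\nu R})^{\lceil T/s_0\rceil}$. $\square$

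**Proof of Theorem 2.4.** Part (i) is Lemma 2.7, with a passage to the limit for $n=\infty$.

For (ii), fix $\xi$. Take $n=0$, or $n$ so large that $u\ge g-|\xi|$. In the second case, at a point where $u\le g$,
$$u(t,x)-u(t,x+\xi_j)\le g(t,x)-g(t,x+\xi_j)+|\xi|\le Nh_j.$$
Thus $\Gamma_u\le N$ on $S$ in both cases. Outside $S$, Lemma 2.6 with $\lambda=0$ gives
$$(\partial_t+\mathcal G^\alpha+N_1\rho^\alpha)(\Gamma_u+1)\ge0,\qquad\alpha=\alpha(t,x).$$
So $e^{N_1\Lambda_s}(\Gamma_u+1)(s,X_s)$, stopped at $\zeta$, is a submartingale. Since $S$ is closed, $(\zeta,X_\zeta)\in S$. Lemma 2.8 with $\nu=N_1$ yields
$$\Gamma_u(t,x)\le N\,\mathbb Ee^{N_1\Lambda_\zeta}\le NN'.$$
In particular $u(t,x)-u(t,x+\xi)\le(NN')^{1/2}|\xi|$. In the second case let $n\to\infty$. As $\xi$ is an arbitrary vector with $0<|\xi|\le h$, the result follows. $\square$

## 3. Application to implicit schemes and singular control

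In this section the data do not depend on $t$. For $\tau\in(0,1]$, the implicit scheme for the normalized Bellman equation is $U_0=g$ and
$$\max\Big\{g-U_j,\ \sup_{\alpha\in A}\frac1{\rho^\alpha}\Big(\frac{U_{j-1}-U_j}\tau+L_h^\alpha U_j+f^\alpha\Big)\Big\}=0,\qquad1\le j\le T/\tau.\tag{3.1}$$

**Theorem 3.1.** *Let the data be independent of $t$ and satisfy Assumptions 2.1 and 2.2. Then (3.1) has a unique bounded solution, and for $t=T-j\tau\in[0,T)$,*
$$|w(t,x)-U_j(x)|\le N\Big(h^{1/2}+\Big(\frac\tau{T-t}\Big)^{1/2}\Big).\tag{3.2}$$
*Here $N$ depends only on $K,T,d,d_1$ and the $K_\varepsilon$. If the term $g-U_j$ is removed from (3.1), the same holds for $v$, with $N\tau^{1/4}$ added to the right-hand side.*

The proof combines a rescaling of time, as in [3], with a comparison of the kind used in [7].

**Proof.** For finite $B$ and $n$, put $H\phi=\max_{\alpha\in B}(L_h^\alpha\phi+f^\alpha)+n(g-\phi)^+$. In the problem without stopping, $n=0$ throughout. By the contraction principle, the equations
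$$U_j^{B,n}-U_{j-1}^{B,n}=\tau HU_j^{B,n},\qquad U_0^{B,n}=g,$$
have a unique bounded solution, and comparison holds. Parts (i) and (ii) of Lemma 2.5 hold for this solution, with the same proof.

*Solvability.* Let $U=\sup_{B,n}U^{B,n}$. The family is directed upwards, and each equation involves finitely many points. Hence $U$ makes the left-hand side of (3.1) nonpositive. By comparison, it is the smallest bounded function with this property and with $U_0=g$.

Suppose the left-hand side were negative at some $(j,x)$. The coefficients divided by $\rho^\alpha$ are bounded, so we could lower $U_j(x)$ slightly and keep all the inequalities. This contradicts minimality, so $U$ solves (3.1).

Any other bounded solution $U'$ satisfies $U'\ge U$. For $\kappa\in(0,1)$, the function $\bar U_j=(1-\kappa)U_j+\kappa\psi(T-j\tau)$ makes the left-hand side of (3.1) at most $-\kappa/K$. If $\sup(U'-\bar U)$ were positive, the left-hand side for $U'$ would be negative at points where this supremum is nearly attained. Hence $U'\le\bar U$, and $\kappa\to0$ gives uniqueness.

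*Regularity in time.* By Theorem 2.3 it suffices to compare $U_J^{B,n}$ with $u_h^{B,n}(T-J\tau,\cdot)$, for $n\in\{0,\infty\}$ and small $h$, uniformly in $B$. Fix $B$ and $J$, and write $U_j=U_j^{B,n}$. Continue the solution of (2.1) backwards in time and set $y(s)=u_h^{B,n}(T-s\tau,\cdot)$.

Multiply $a_k,b_k,c,f$ by $1+\hat z$, and regard $z$ as an additional coordinate. This gives a regular problem satisfying Assumption 2.2, with enlarged constants. For $n\in\{0,\infty\}$ and $z\in[0,1]$, its solution is $y((1+z)s)$. Theorem 2.4(ii), with horizon $8T$, gives
$$\sup_x|y((1+z)s)-y(s)|\le N_2z,\qquad 0<s\le8J,\quad z\in[0,1].\tag{3.3}$$

Define $e_j^\pm(s)=\sup_x(U_j-y(s))^\pm$. These functions are locally Lipschitz on $(0,8J]$, with $|(e_j^\pm)'|\le N_2/s$ a.e. For finite $n$,
$$\partial_s(U_j-y)=\tau(HU_j-Hy)-(U_j-y)+(U_{j-1}-y).$$
The maximum principle therefore gives, for $s\ge s'\ge0$,
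$$e_j^\pm(s)\le e^{s'-s}e_j^\pm(s')+\int_{s'}^se^{q-s}e_{j-1}^\pm(q)\,dq.\tag{3.4}$$
By uniform convergence this also holds for $n=\infty$. In particular $(e_j^\pm)'\le e_{j-1}^\pm-e_j^\pm$ a.e.

We also have
$$e_0^+(s)\le\varepsilon+\lambda s,\qquad e_j^-(0)\le\varepsilon+\lambda j\tag{3.5}$$
for suitable $\varepsilon$ and $\lambda$. With stopping, $y\ge g$ and $U_j\ge g$, so we take $\varepsilon=\lambda=0$. Without stopping, let $\tilde g$ be a mollification of $g$ on the scale $\tau^{1/4}$. The control $\alpha_0$ shows that $\tilde g-K\tau^{1/4}-N\tau^{3/4}s$ is a subsolution of the equations for both $y$ and $U$. So we take $\varepsilon=2K\tau^{1/4}$ and $\lambda=N\tau^{3/4}$.

*Comparison.* Put $C=7^4(2N_2+\lambda J)+2\cdot144^2M$. With $D=|s-j|$, define
$$\Phi_j(s)=\varepsilon+\lambda D+CjD^{-3}.$$
For $1\le j\le J$, Taylor's formula and the choice of $C$ give
$$\Phi_j'+\Phi_j-\Phi_{j-1}\ge C\big((D+1)^{-3}-6j(D-1)^{-5}\big)\ge0\quad\text{if }D\ge6\sqrt j,\tag{3.6}$$
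$$\operatorname{sign}(j-s)\,\Phi_j'=3CjD^{-4}-\lambda\ge2N_2/j\quad\text{if }0<D\le7\sqrt j.\tag{3.7}$$
We show by induction on $j\le J$ that
$$e_j^+\le\Phi_j\ \text{ on }(j,8J],\qquad e_j^-\le\Phi_j\ \text{ on }[0,j).\tag{3.8}$$
For $j=0$ this follows from (3.5). Suppose it holds for $j-1$.

Let $E=e_j^+-\Phi_j$ on $(j,8J]$. By (3.7), $E'\ge0$ a.e. where $D\le7\sqrt j$. By (3.4) and (3.6), $E'\le-E$ a.e. where $D\ge6\sqrt j$. Thus $E\le0$ on the overlap of these intervals. The inequality extends to the left by monotonicity, and to the right by Gronwall's lemma.

For the second inequality, if $j<144$, then $\Phi_j\ge Cj^{-2}\ge2M$ on $[0,j)$, which suffices. If $j\ge144$, then (3.4)–(3.6) give $e_j^-\le\Phi_j$ on $[0,j-6\sqrt j]$. On the rest of $[0,j)$ we have $s\ge j/2$, so $(e_j^-)'\le2N_2/j\le\Phi_j'$ a.e. This completes the induction.

Take $j=J$ and $s=J\pm\sqrt J/2$ in (3.8), and use (3.3). We obtain
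$$|U_J-y(J)|\le\varepsilon+N(J^{-1/2}+\lambda J^{1/2}).$$
Since $J=(T-t)/\tau\le T/\tau$, both assertions follow. $\square$

We now turn to singular control. Start from time independent data satisfying Assumption 2.1(a) with $\rho=1$. We may assume that $\ell_1,\dots,\ell_d$ are the coordinate vectors. For $i=1,\dots,m$, let $\gamma_i:\mathbb R^d\to\mathbb R^d$ and $\kappa_i:\mathbb R^d\to\mathbb R$ be bounded and Lipschitz, with $\inf\kappa_i>0$.

Add $\sum_i\gamma_i(x_s)\,d\xi^i_s$ to the state equation, and subtract $\sum_i\int_t^\theta e^{-\varphi_s}\kappa_i(x_s)\,d\xi^i_s$ from the reward. As for unbounded controls in [12], the pay-off $w$ is the supremum over adapted increasing processes $\xi^i$ with bounded, but arbitrarily large, derivatives. The usual upwind scheme for this problem is $U_0=g$ and
$$\max\Big\{g-U_j,\ \frac{U_{j-1}-U_j}\tau+\sup_\alpha(L_h^\alpha U_j+f^\alpha),\ \max_i\Big(\sum_{k=1}^d(\gamma_{ik}^+\delta_k+\gamma_{ik}^-\delta_{-k})U_j-\kappa_i\Big)\Big\}=0.\tag{3.9}$$

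**Corollary 3.2.** *Under these conditions $w$ is Lipschitz in $x$, uniformly in $t$. The scheme (3.9) has a unique bounded solution, and (3.2) holds with $N$ independent of $h$, $\tau$ and $t$. The assertion of Theorem 3.1 for the problem without stopping also holds.*

**Proof.** Take $(\alpha,\dot\xi)\in A\times[0,\infty)^m$ as the control, and $\rho=1+\sum_i\dot\xi^i$. Assumption 2.1 holds with a larger $K$, and Assumption 2.2 holds because the $a_k$ are bounded. For real numbers $P,P_1,\dots,P_m$,
$$\sup_{\dot\xi\ge0}\frac{P+\sum_i\dot\xi^iP_i}{1+\sum_i\dot\xi^i}=\max(P,P_1,\dots,P_m).$$
So (3.9) is (3.1), and Theorems 2.3 and 3.1 apply. $\square$

The fields $\gamma_i$ need not commute or span $\mathbb R^d$, so the gradient constraints alone do not bound the gradient.

## 4. Sharpness of the results

In the examples the $\ell_k$, $k>0$, are the coordinate vectors, $\rho^\alpha=1+\alpha$, and all unspecified coefficients vanish.

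**Example 4.1.** It is well known that the order $1/2$ cannot be improved, even for bounded coefficients. Let $d=1$, $A=\{1\}$, $b_1=1$ and $g=x^+\wedge1$. Then $w(0,-T)=0$. If $P$ is a Poisson variable with mean $T/h$, then
$$w_h(0,-T)=\mathbb E\big[(hP-T)^+\wedge1\big]\sim\sqrt{Th/(2\pi)}.$$

**Example 4.2.** Without the cost condition the scheme need not converge to $w$. Let $d=2$, $A=[0,\infty)$, $b_1^\alpha=b_2^\alpha=\alpha$, $f=0$ and $g=|x_1-x_2|\wedge1$. All our assumptions hold, except $f^\alpha\le K-\rho^\alpha/K$. The controlled motion preserves $x_1-x_2$, so $w(t,0)=0$. For the chain, $x_1-x_2$ is a symmetric random walk with jump rate $2\alpha/h$. Letting $\alpha\to\infty$ gives $w_h(t,0)=1$ for all $t<T$ and all $h$.

**Example 4.3.** Under Assumption 2.1 alone there is no universal order. Let $d=2$, $A=[0,\infty)$, $L\ge10$, and
$$b_1^\alpha=L\alpha(x_1^+\wedge1),\qquad a_{\pm2}^\alpha=\alpha/2,\qquad f^\alpha=-2\alpha,\qquad g=(x_1^+\wedge1)+(x_2^2\wedge1).$$
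Fix $t<T$ and start at $(z,0)$, with $0<z<1$. Use a large constant control and measure time by $\sigma=\int\alpha\,ds$. Stop when $|x_2|=1$ or $x_1=1$. The latter happens at $\sigma_0=L^{-1}\log(1/z)$.

Both $x_2^2-2\sigma$ and $e^{\pi^2\sigma/4}\cos(\pi x_2/2)$ are martingales. By the first, the reward is at least the probability that $|x_2|<1$ up to $\sigma_0$. By the second, this probability is at least $e^{-\pi^2\sigma_0/4}$. Hence
$$w(t,z,0)\ge z^{\pi^2/(4L)}.$$

Now start the chain at $(h^2,0)$, with any control and any randomized stopping time. Let $\bar\sigma$ be the expectation of $\int\alpha\,ds$ up to that time. The first coordinate has jumped with probability at most $Lh\bar\sigma$. Since $\Delta_2(x_2^2\wedge1)\le2$, the expectation of $x_2^2\wedge1$ is at most $1\wedge2\bar\sigma$. For $Lh\le2$, the reward is therefore at most
$$h^2+Lh\bar\sigma+(1\wedge2\bar\sigma)-2\bar\sigma\le h^2+Lh/2.$$
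Consequently
$$\sup_x|w(t,x)-w_h(t,x)|\ge h^{\pi^2/(2L)}-h^2-Lh/2.$$
The order of uniform convergence is at most $\pi^2/(2L)$, which is arbitrarily small for large $L$.

**Example 4.4.** Under our assumptions the error of the implicit scheme is not uniformly small near the terminal time. Let $d=1$, $A=\{0,1/\tau\}$, $b_1^\alpha=\alpha$, $f^\alpha=-\alpha/8$ and $g=x^+\wedge1$. Both assumptions hold with constants independent of $\tau$, and $w(T-\tau,-1)=0$. The scheme (3.1) gives $U_1\ge g$ and
$$(1+h)\big(U_1(x)+\tfrac18\big)\ge U_1(x+h)+\tfrac18.$$
If $2/h$ is an integer, then $U_1(-1)\ge\frac98e^{-2}-\frac18>\frac1{40}$, however small $h$ and $\tau$ are.
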